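\documentclass[aps,prl,twocolumn]{revtex4-2}
\usepackage{amsmath}
\usepackage{amssymb}

\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\I}{\text{I}}
\newcommand{\II}{\text{II}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\done}{\hfill$\square$}

\begin{document}

\title{Two-phase exponential integrate-and-fire neurons:\\ Exact low-dimensional description for ensembles with conductance-matched noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The standard exact firing-rate equations rest on the Riccati form of the quadratic integrate-and-fire neuron.
We derive exact equations for a two-phase version of the exponential integrate-and-fire neuron.
Its exponential current reverses sign after a spike, while both phases receive the same input current and conductance.
The neurons are driven by independent tempered Cauchy noise, which can also switch the phase and whose total intensity is fixed by the conductance.
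This noise may be identical in the two phases, or absent from the first.
We prove that the ensemble has an invariant family of distributions governed by one complex equation, $\dot Q=e^Q-gQ+I+i\gamma$.
When both noise intensities are constant and positive, this family is globally attracting under any input current.
We also classify the Markov neurons on a circle, with bounded coefficients, for which a Lorentzian ansatz is exact.
If the noise intensity is constant within each phase, the neuron must be sinusoidal, quadratic, or of two-phase exponential type.
With voltage-dependent noise, the construction gives an exactly solvable two-phase neuron whose voltage never diverges.
\end{abstract}

\maketitle

Ensembles of quadratic integrate-and-fire (QIF) neurons obey closed equations for their firing rate and mean voltage, both with Lorentzian heterogeneity~\cite{mpr,oa} and with Cauchy noise~\cite{toenjes,tanaka,pcp,clusella}.
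The accepted explanation is that Riccati equations generate M\"obius maps, which preserve Lorentzian distributions~\cite{marvel,berry}.
Spike initiation in cortical cells, however, is described better by the exponential integrate-and-fire (EIF) neuron~\cite{fourcaud,badel}.
EIF populations are treated numerically or through approximate closures~\cite{richardson,schaffer,augustin}, and the restriction to quadratic neurons is a recognized weakness of the exact theory~\cite{bossard}.

Cestnik~\cite{cestnik} recently showed that a second dynamical phase can bound the QIF voltage without spoiling the reduction.
That phase is a M\"obius image of the first, so currents and noise must be transformed along with it, and noise that acts equally in both phases was left as an open problem.
Here we use a second phase of a different kind, with the same additive current as the first.
Together with a specific noise, which can be taken independent of the phase, it makes the EIF neuron exactly solvable.
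To our knowledge this is the first exact low-dimensional description of neurons with the EIF current-voltage relation.
We then show that, within the Lorentzian ansatz, the form of this noise is forced, and that voltage-dependent noise allows finite voltages.

\emph{Two-phase exponential integrate-and-fire neuron. }
We measure voltage from the spike-initiation threshold in units of the EIF slope factor.
A neuron has a voltage $v\in\R$ and a phase $p\in\{\I,\II\}$, and obeys
\begin{equation}\label{eq:micro}
\dot v=\pm e^{v}-g\,v+I+\xi(t)\,.
\end{equation}
Throughout, upper signs refer to phase~$\I$ and lower signs to phase~$\II$.
The first phase has the usual EIF drift.
A spike occurs when $v$ reaches $+\infty$, and the neuron then descends from $+\infty$ in the second phase, in which it cannot fire.
The current $I$ and the total conductance $g$ are common to all neurons and to both phases.

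The noise $\xi$ is independent between neurons and consists of symmetric voltage jumps.
In phase $p$, jumps of size $\ell$ that keep the phase and jumps that switch it occur with rate densities
\begin{equation}\label{eq:jumps}
\frac{\gamma^{(p)}}{4\pi\sinh^2(\ell/2)}
\qquad\text{and}\qquad
\frac{\gamma^{(p)}}{4\pi\cosh^2(\ell/2)}\,,
\end{equation}
respectively.
Small jumps have the density $\gamma^{(p)}/(\pi\ell^2)$ of Cauchy noise with intensity $\gamma^{(p)}$, while large jumps are exponentially rare.
Switches occur at total rate $\gamma^{(p)}/\pi$, and they are how a neuron recovers from phase~$\II$.
The intensities $\gamma^\I,\gamma^\II\ge0$ are matched to the conductance:
\begin{equation}\label{eq:match}
\gamma^\I+\gamma^\II=\pi g\,.
\end{equation}
Unless stated otherwise, $I$, $g$ and $\gamma^{(p)}$ are arbitrary measurable, locally bounded functions of time that satisfy Eq.~\eqref{eq:match}.

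Two choices stand out.
For $\gamma^\I=\gamma^\II$, the noise depends on neither voltage nor phase.
For $\gamma^\I=0$, the first phase is the deterministic EIF neuron, and all randomness lies in the refractory phase.

\emph{Ansatz. }
An infinite ensemble is described by the voltage densities $\rho^\I$ and $\rho^\II$ of the two phases.
For $Q$ in the strip $0<\im[Q]<\pi$ we set
\begin{equation}\label{eq:ansatz}
\rho_Q^{\I,\II}(v)=\frac{1}{2\pi}\,\frac{\sin(\im[Q])}{\cosh(v-\re[Q])\mp\cos(\im[Q])}\,.
\end{equation}
In the variable $u=\pm e^v$, the two densities join into one Lorentzian with center $\re[e^Q]$ and half width $\im[e^Q]$.

It is helpful to place the neuron on the boundary of the strip, at $z=v$ in phase~$\I$ and at $z=v+i\pi$ in phase~$\II$.
Then $u=e^z$, and $\rho_Q$ is the Poisson kernel of the strip.
The average of a harmonic function of polynomial growth is therefore its value at $Q$.
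Applied to $z$, this gives
\begin{equation}\label{eq:QVP}
Q=V+i\pi P\,,
\end{equation}
where $V$ is the mean voltage and $P$ is the fraction of neurons in phase~$\II$.
Applied to $z^2$, it shows that the voltage variance is $\pi^2P(1-P)$.

\emph{Exact macroscopic equations. }
The parameter $Q$ follows the phase~$\I$ equation, with the noise replaced by an imaginary current:
\begin{equation}\label{eq:macro}
\dot Q=F(Q)\equiv e^Q-gQ+I+i\gamma^\I\,.
\end{equation}

\textbf{Theorem 1.}
\textit{Consider the neurons~\eqref{eq:micro}--\eqref{eq:match}, and let $Q(0)$ lie in the open strip.}

\textit{(a) The solution of Eq.~\eqref{eq:macro} exists and stays in the open strip for all $t\ge0$.
An ensemble that starts with distribution $\rho_{Q(0)}$ has distribution $\rho_{Q(t)}$ at time $t$.}

\textit{(b) The firing rate of this ensemble is}
\begin{equation}\label{eq:rate}
R=\im[e^Q]/\pi\,.
\end{equation}

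\textit{(c) Let $\gamma^\I$ and $\gamma^\II$ be positive constants.
For every initial distribution, the total variation distance between the ensemble and $\rho_{Q(t)}$ tends to zero.
If the initial voltages are bounded, this distance is $O(e^{-\lambda_*t})$, where $\lambda_*>0$ does not depend on $I(t)$.
For $\gamma^\I=\gamma^\II$ one can take $\lambda_*=g$.}

In real variables the reduction reads
\begin{equation}\label{eq:real}
\begin{aligned}
\dot V&=e^V\cos(\pi P)-gV+I\,,\\
\dot P&=R-gP+\gamma^\I/\pi\,,
\end{aligned}
\end{equation}
with $\pi R=e^V\sin(\pi P)$.

\emph{Why does this work? }
There is no hidden Riccati equation.
For $g>0$, the fields $\partial_v$ and $(e^v-gv)\partial_v$ generate $v^ne^v\partial_v$ for every $n$ under commutation.
The model thus lies outside the reductions based on finite-dimensional Lie algebras~\cite{martens,tokunaga}.

Instead, drift and noise are the two components of one holomorphic vector field.
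On the edges of the strip, condition~\eqref{eq:match} gives
\begin{equation}\label{eq:edges}
F(z)=(\pm e^v-gv+I)\pm i\gamma^{(p)}\,.
\end{equation}
The tangential component is the drift, and the inward component is the noise intensity.
Now let $\psi$ be a smooth bounded function on the edges, and let $\hat\psi(Q)$ be its average over $\rho_Q$, which is its harmonic extension.
As $y\to0$,
\begin{equation}\label{eq:kernel}
\frac{\rho^{\I,\II}_{v+iy}(v+\ell)}{y}\to\frac{1}{2\pi(\cosh\ell\mp1)}\,.
\end{equation}
These are the kernels~\eqref{eq:jumps} at unit intensity, and the upper edge is symmetric to the lower one.
After pairing $\ell$ with $-\ell$, dominated convergence shows that the noise generator is $\gamma^{(p)}$ times the inward normal derivative of $\hat\psi$.
Hence \emph{the generator of the neuron, applied to $\psi$, is the derivative of $\hat\psi$ along $F$}.

This property is conformally invariant, so we exploit it on the unit circle $w=e^{i\theta}$.
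Write a vector field $G$ on the circle as $G=w(i\beta-\sigma)$, with $\beta$ and $\sigma$ real.
The derivative of $\hat\psi$ along $G$ is
\begin{equation}\label{eq:gen}
\Lg\psi=\beta\,\partial_\theta\psi-\sigma\,|\partial_\theta|\psi\,,
\end{equation}
where $|\partial_\theta|e^{in\theta}=|n|e^{in\theta}$.
For $\sigma\ge0$ this describes a drift $\beta$ with Cauchy noise of state-dependent intensity $\sigma$.
On functions that are holomorphic near the closed disk it acts as $\Lg\psi=G\psi'$.

Probability measures $\mu_t$ solve the population equation if, for all trigonometric polynomials $\psi$,
\begin{equation}\label{eq:pop}
\int\psi\,d\mu_t=\int\psi\,d\mu_0+\int_0^t\!\!\int\Lg_s\psi\,d\mu_s\,ds\,.
\end{equation}
Let $\omega_q$ be the probability measure with moments $\int w^nd\omega_q=q^n$, $n\ge0$.
It is the wrapped Lorentzian for $|q|<1$ and a point mass for $|q|=1$.

\textbf{Theorem 2.}
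\textit{Let $G(w,t)$ be measurable in $t$ and holomorphic in $|w|<1$.
Assume that on the closed disk, uniformly on bounded time intervals, $G$ is bounded and}
\begin{equation}\label{eq:loglip}
|G(w_1,t)-G(w_2,t)|\le C|w_1-w_2|\log\frac{6}{|w_1-w_2|}\,,
\end{equation}
\textit{and that $\sigma\ge0$.
Then the flow $\phi_{s,t}$ of $\dot q=G(q,t)$, $s\le t$, maps both the open and the closed disk into themselves.
For each $\mu_0$, the unique solution of Eq.~\eqref{eq:pop} is}
\begin{equation}\label{eq:mixture}
\mu_t=\int\omega_{\phi_{0,t}(\zeta)}\,\mu_0(d\zeta)\,.
\end{equation}
\textit{In particular, $\omega_q$ evolves into $\omega_{\phi_{0,t}(q)}$.}

\textit{Proof.}
Fix a time interval $[0,T]$.
As in Ref.~\cite{berkson}, write $G=G_0-\bar G_0w^2-w\,h(w)$, where $G_0=G(0,t)$ and $h$ is holomorphic.
On the circle $\re[h]=\sigma\ge0$, so $\re[h]\ge0$ in the disk.
Along trajectories,
\begin{equation*}
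\frac{d}{dt}(1-|q|^2)=-2(1-|q|^2)\re[\bar qG_0]+2|q|^2\re[h]\,,
\end{equation*}
which is at least $-2|G_0|(1-|q|^2)$.
Interior trajectories therefore never reach the circle, and $\phi_{s,t}$ is a holomorphic self-map of the disk.
By Eq.~\eqref{eq:loglip}, the distance $d$ between two trajectories obeys $\dot d\le Cd\log(6/d)$, so $d(t)/6\le[d(s)/6]^\alpha$ with $\alpha=e^{-CT}$.
The flow thus extends to the closed disk, where it is uniformly $\alpha$-H\"older and still solves the differential equation.

For the measure~\eqref{eq:mixture}, any function $\psi$ that is holomorphic in the disk and continuous on its closure satisfies $\int\psi\,d\mu_t=\int\psi\circ\phi_{0,t}\,d\mu_0$.
Using this for $w^n$ and for $nw^{n-1}G$ verifies Eq.~\eqref{eq:pop} for $\psi=w^n$.
Negative powers follow by conjugation.

For uniqueness, let $\mu_s$ be any solution.
Fix $t\le T$ and $n\ge1$, and put $H(s,w)=\phi_{s,t}(w)^n$.
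Inside the disk, $H$ is Lipschitz in $s$ and satisfies $\partial_sH+GH'=0$ for almost every $s$.
It need not be differentiable on the circle, so we test with $H(s,rw)$, $r<1$.
The Taylor series of this function and of its first derivatives converge geometrically on the circle, and Eq.~\eqref{eq:pop} can be applied term by term:
\begin{multline*}
\frac{d}{ds}\int H(s,rw)\,d\mu_s\\
=\int H'(s,rw)\,\big[rG(w,s)-G(rw,s)\big]\,d\mu_s\,.
\end{multline*}
H\"older continuity and Cauchy's estimate give $H'(s,rw)=O[(1-r)^{\alpha-1}]$.
The bracket is $O[(1-r)|\log(1-r)|]$ by Eq.~\eqref{eq:loglip}.
The right-hand side therefore vanishes uniformly as $r\to1$.
Integration over $s\in[0,t]$ yields $\int w^nd\mu_t=\int\phi_{0,t}^n\,d\mu_0$, and these moments determine $\mu_t$.
For $\mu_0=\omega_q$ they equal $\phi_{0,t}(q)^n$. \done

The kernels $\zeta\mapsto\omega_{\phi_{s,t}(\zeta)}$ are weakly continuous in $(s,t,\zeta)$, and by the last statement of the theorem they obey the Chapman-Kolmogorov equation.
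Every such $G$ thus defines a Feller process on the circle with generator~\eqref{eq:gen}, which we take with right-continuous paths.

\textit{Proof of Theorem 1.}
We first check that the neuron is well defined.
Between phase changes, let $\Xi(t)$ be the accumulated jumps and set $x=e^{\Xi-v}$.
Then
\begin{equation*}
\dot x=\mp e^{\Xi}+(g\,\Xi-I)\,x-g\,x\log x\,.
\end{equation*}
The path $\Xi$ is locally bounded.
Solutions in $x\ge0$ are therefore unique by Osgood's criterion, and cannot reach $x=\infty$ in finite time.
A spike is an arrival at $x=0$.
In phase~$\II$ the solution leaves $x=0$ with positive speed and cannot return.
Successive spikes are separated by a switch, and switches have rate at most $g$, so phase changes do not accumulate.

The map $w=(e^z-i)/(e^z+i)$ takes the strip to the disk and $\rho_Q$ to $\omega_{w(Q)}$.
It joins the two phases at $v=+\infty$, which becomes $w=1$.
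A trigonometric polynomial $\psi$ is continuous through a spike, and its voltage derivatives are $O(e^{-|v|})$.
All terms in It\^o's formula are then bounded near spikes.
It follows that $\psi-\int\Lg\psi\,dt$, evaluated along the path, is a martingale whose variance grows at a locally bounded rate.
The law of the neuron thus solves Eq.~\eqref{eq:pop}, where $G=F\,dw/dz$ is
\begin{equation*}
G=\frac i2(1+w)^2+\frac{1-w^2}{2}\,\big[I+i\gamma^\I-gz(w)\big]
\end{equation*}
and $z(w)=i\pi/2+\log[(1+w)/(1-w)]$.
The only singularities of $G$ have the form $(1\pm w)\log(1\pm w)$, which satisfy Eq.~\eqref{eq:loglip}.
Equation~\eqref{eq:edges} gives $\sigma\ge0$, so Theorem~2 proves (a).

The phase changes only through spikes and switches.
The net flux of switches into phase~$\II$ is $[\gamma^\I(1-P)-\gamma^\II P]/\pi=\gamma^\I/\pi-gP$.
The expected number of spikes per neuron up to time $t$ is therefore
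\begin{equation}\label{eq:count}
A(t)=P(t)-P(0)+\int_0^t\left(gP-\gamma^\I/\pi\right)ds\,.
\end{equation}
By Eq.~\eqref{eq:QVP} and the imaginary part of Eq.~\eqref{eq:macro}, $\dot A=\im[e^Q]/\pi$.
This proves (b).

For (c) we use the hyperbolic metric $|dQ|/\sin y$ of the strip, where $y=\im[Q]$.
Along Eq.~\eqref{eq:macro}, its line element shrinks at the rate
\begin{equation}\label{eq:lambda}
\lambda(y)=\im[F]\cot y-\re[F']=g-(gy-\gamma^\I)\cot y\,.
\end{equation}
Both the current and the exponential term have dropped out.
We have $\lambda\ge g(1-y\cot y)>0$ for $y\le\pi/2$, and $\lambda\ge g[1-(y-\pi)\cot y]>0$ for $y\ge\pi/2$.
Since both intensities are positive, $\lambda\to\infty$ at both edges, and so $\lambda_*=\min\lambda>0$.
For $\gamma^\I=\pi g/2$ the minimum is $g$.

At $q=0$, displacing $q$ by $dq$ changes $\omega_q$ by $2|dq|/\pi$ in total variation, and the hyperbolic length of this displacement is $2|dq|$.
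By M\"obius invariance, the total variation distance between two ansatz distributions is at most $1/\pi$ times the hyperbolic distance of their parameters.

By Eq.~\eqref{eq:edges}, a trajectory that starts at a finite boundary point $\zeta$ enters the open strip at once.
At time $1$, its hyperbolic distance $D(\zeta)$ from $Q(1)$ is therefore finite and continuous in $\zeta$.
Equation~\eqref{eq:mixture} gives, for $t\ge1$,
\begin{equation*}
\|\mu_t-\rho_{Q(t)}\|\le\int\min\Big\{1,\frac{D(\zeta)}{\pi}e^{-\lambda_*(t-1)}\Big\}\,\mu_0(d\zeta)\,.
\end{equation*}
This tends to zero by dominated convergence.
For bounded initial voltages, $D$ is bounded on the support of $\mu_0$. \done

\emph{Which other neurons are solvable in this way? }
Consider any Markov neuron whose state lies on a circle and whose generator is
\begin{equation}\label{eq:general}
\Lg_I=\Lg_0+I\,Z(\theta)\,\partial_\theta\,.
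\end{equation}
We assume that $Z$ is bounded, measurable and not almost everywhere zero, and that $\Lg_0$ maps trigonometric polynomials to bounded measurable functions.
Of the Markov property we use only that $\Lg_0$ is real and linear, that $\Lg_01=0$, and that $\Lg_0\psi\le0$ at a global maximum of $\psi$.
The type of noise is not prescribed.
The voltage is the variable in which the current is additive, $dv=d\theta/Z$.

We say that the Lorentzian ansatz is exact if, for every $|q|<1$, some velocity $\dot q=G_I(q)$ makes $\omega_q$ satisfy the population equation:
\begin{equation}\label{eq:exact}
\int\Lg_Iw^n\,d\omega_q=nq^{n-1}G_I(q)\,,\qquad n\ge1\,.
\end{equation}

\textbf{Theorem 3.}
\textit{Under these assumptions, suppose the ansatz is exact for two distinct currents.
Then the following statements hold almost everywhere on the circle.}

\textit{(a) $\Lg_I$ has the form~\eqref{eq:gen}, with $\sigma\ge0$ and with $G_I$ bounded and holomorphic in the disk.}

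\textit{(b) Up to units, the voltage ranges over an interval of length $2\pi$ with its ends identified, over one real line, or over two real lines (two phases).}

\textit{(c) If the noise intensity in voltage units, $\gamma=\sigma/|Z|$, is constant in each phase, then the drift in these three cases is}
\begin{subequations}\label{eq:three}
\begin{align}
&a\cos v+b\sin v+c+I\,,\label{eq:cos}\\
&av^2+bv+c+I\,,\label{eq:qif}\\
&\pm(ae^v+be^{-v})-gv+c+I\,,\label{eq:eif}
\end{align}
\end{subequations}
\textit{with real $a,b,c$.
The noise is additive Cauchy noise in the first two cases.
In the third it is given by Eqs.~\eqref{eq:jumps} and~\eqref{eq:match}.
Conversely, the ansatz is exact for all these neurons.}

\textit{Proof.}
The left side of Eq.~\eqref{eq:exact} is the Poisson integral of a bounded function.
Taking $n=1,2$ shows that $G_I$ and $qG_I$ are bounded and harmonic.
Hence
\begin{equation*}
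0=\partial_q\partial_{\bar q}(qG_I)=\partial_{\bar q}G_I\,,
\end{equation*}
and $G_I$ is holomorphic.
The boundary values of Eq.~\eqref{eq:exact} give $\Lg_Iw^n=nw^{n-1}G_I$, which together with its conjugate is Eq.~\eqref{eq:gen}.
The maximum principle for $\cos(\theta-\theta_0)$ gives $\sigma(\theta_0)\ge0$.
Since Eq.~\eqref{eq:exact} is affine in $I$, exactness extends to all currents, which proves (a).

The field $X=\partial_IG_I$ is bounded and holomorphic, with boundary values $iwZ$.
Thus $Z$ has no Fourier modes below $-1$ and, being real, none above $1$.
Consequently $X$ generates a one-parameter group of M\"obius maps of the disk.
According to whether this group is elliptic, parabolic or hyperbolic, the complex voltage $z=\int dw/X$ maps the disk onto a half-cylinder, a half-plane or a strip.
In the elliptic case the fixed point is sent to infinity.
After a change of units, and a reflection $\theta\to-\theta$ if needed, these domains are $\im[z]>0$ modulo $2\pi$, $\im[z]>0$, and $0<\im[z]<\pi$.
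This proves (b).

In the coordinate $z$, the field $G_I$ becomes $G_I/X$, whose boundary values are $(\beta+i\sigma)/Z$.
Set $F_0=i\gamma$ in the first two cases.
In the third, set $F_0=i\gamma^\I-gz$, with $g$ defined by Eq.~\eqref{eq:match}.
The field $XF_0$ is bounded, because $X$ vanishes at the logarithmic singularities of $z$.
It has the same normal component as $G_I$.
The difference $G_I-XF_0$ is thus bounded, holomorphic and tangent to the circle, and the Fourier argument shows that it is a M\"obius field as well.
In the three coordinates, such fields are the real combinations of $\{1,\cos z,\sin z\}$, $\{1,z,z^2\}$ and $\{1,e^z,e^{-z}\}$.
Taking real parts on the boundary gives Eq.~\eqref{eq:three}.
The noise is $\gamma$ times the inward normal derivative.
This is Cauchy noise for the half-cylinder and half-plane, and is given by Eq.~\eqref{eq:kernel} for the strip.
The converse follows from Theorem~2. \done

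Cases~\eqref{eq:cos} and~\eqref{eq:qif} are the known noisy rotator and QIF neuron~\cite{toenjes,tanaka,pcp,clusella}.
Case~\eqref{eq:eif} contains our model at $b=0$.
Without noise it has no leak and is a Riccati equation in $e^v$; the noise is what permits the leak.

Theorem~3 also explains the two obstacles met in Ref.~\cite{cestnik}.
By (b), if the same current acts in two phases, each phase must cover the whole voltage axis.
By (a), if the drift $\beta$ is of Riccati type, then $w\sigma$ extends holomorphically, so $\sigma$ has only the modes $0,\pm1$.
The noise in the first phase then dictates the noise in the second.

\emph{Removing the divergence. }
In Eqs.~\eqref{eq:qif} and~\eqref{eq:eif}, spikes pass through infinite voltage.
This can be avoided if the noise depends on the voltage.
Choose $\epsilon,\delta>0$, recall that $u=\pm e^v$, and make the following replacements in Eqs.~\eqref{eq:micro} and~\eqref{eq:jumps}:
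\begin{equation}\label{eq:finite}
\begin{aligned}
\pm e^v&\ \to\ \frac{u(1-\epsilon u)}{(1-\epsilon u)^2+\delta^2}\,,\\
\gamma^{(p)}&\ \to\ \gamma^{(p)}+\frac{\delta|u|}{(1-\epsilon u)^2+\delta^2}\,.
\end{aligned}
\end{equation}
The spike current still has an exponential onset, but it is now bounded and reverses at $v=\log(1/\epsilon)$.
For small $\delta$, the added noise peaks near this voltage and promotes the switch to phase~$\II$.
The input remains additive and identical in both phases.

\textbf{Theorem 4.}
\textit{For constant $g>0$, the replacements~\eqref{eq:finite} define a Markov neuron for which the ansatz~\eqref{eq:ansatz} is exact, with}
\begin{equation}\label{eq:macro_finite}
\dot Q=\frac{e^Q}{1-i\delta-\epsilon e^Q}-gQ+I+i\gamma^\I\,.
\end{equation}
\textit{If the neuron starts at a finite voltage, its voltage is almost surely bounded on every finite time interval.}

\textit{Proof.}
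The new term is a M\"obius function of $e^Q$ with its pole in the lower half-plane.
It is therefore bounded and smooth on the closed disk.
Its tangential and inward components on the edges are the two fractions in Eq.~\eqref{eq:finite}, so Theorem~2 applies.

The function $\Phi(z)=\re[z^2]+\pi^2$ is harmonic, and $\Phi\ge\re[z]^2$ on the closed strip.
The right side of Eq.~\eqref{eq:macro_finite} is $-gQ$ plus a bounded term, so $\dot\Phi\le C$ along its trajectories for $t\le T$, with some $C\ge0$.
The transition kernels are ansatz distributions, or point masses, carried by these trajectories.
Hence the state $z_t$ of the neuron satisfies $\mathbb E[\Phi(z_t)\,|\,z_s]\le\Phi(z_s)+C(t-s)$.
Thus $\Phi(z_t)+C(T-t)$ is a nonnegative supermartingale.
By the maximal inequality, $\sup_{t\le T}|v|$ exceeds $M$ with probability at most $[\Phi(z_0)+CT]/M^2$. \done

Voltage-dependent noise also makes an arbitrary smooth periodic drift $f(v)=\sum_nf_ne^{inv}$ solvable.
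Put $F_f(z)=f_0+2\sum_{n\ge1}f_ne^{inz}+i\gamma_0$, with $\gamma_0$ large enough that $\im[F_f]\ge0$ on the real line.
Theorem~2 with $w=e^{iz}$ shows that neurons with drift $f+I$ and Cauchy noise of intensity $\im[F_f(v)]$ reduce exactly to $\dot Q=F_f(Q)+I$.

\emph{Addition of coupling. }
Return to the model~\eqref{eq:micro}--\eqref{eq:match} with constant $g$ and $\gamma^{(p)}$, and couple $N$ neurons through a synapse with time constant $\tau>0$:
\begin{equation}\label{eq:network}
I=I_0(t)+JS_N\,,\qquad \tau\,dS_N=-S_N\,dt+dA_N\,.
\end{equation}
Here $A_N(t)$ is the number of spikes up to time $t$ divided by $N$, and $S_N(0)=S(0)$ is fixed.

\textbf{Theorem 5.}
\textit{Draw the initial states independently from $\rho_{Q(0)}$.
For each $t$, as $N\to\infty$, $S_N(t)$ converges to $S(t)$ and the empirical distribution converges weakly to $\rho_{Q(t)}$, both in probability, where}
\begin{equation}\label{eq:closed}
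\begin{aligned}
\dot Q&=e^Q-gQ+I_0+JS+i\gamma^\I\,,\\
\tau\dot S&=-S+\im[e^Q]/\pi\,.
\end{aligned}
\end{equation}

\textit{Proof.}
Fix $T\ge t$.
The empirical distribution satisfies Eq.~\eqref{eq:pop} for each $\psi=w^n$, up to an average of $N$ martingales.
Likewise, $A_N$ and the empirical fraction $P_N$ satisfy Eq.~\eqref{eq:count} up to such an average.
The noises are independent, so the martingales of different neurons are orthogonal.
By Doob's inequality, the supremum of each error over $[0,T]$ has mean square $O(1/N)$.
A neuron spikes at most once more often than it switches, so $A_N(T)\le2+gT$ with probability tending to one.

Any subsequence therefore has a further subsequence along which, almost surely, all these errors vanish, the initial data converge, and $A_N(T)$ stays bounded.
Fix such a realization.
By Helly's theorem, we can extract a pointwise limit $A$ of the monotone functions $A_N$.
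Integrating Eq.~\eqref{eq:network} by parts shows that $S_N$ then converges pointwise and boundedly to some $S$.
The empirical moments are uniformly Lipschitz in time up to vanishing errors, so we can also extract weak limits $\mu_s$ for all $s\le T$.

By dominated convergence, $\mu_s$ solves Eq.~\eqref{eq:pop} with current $I_0+JS$.
Theorem~2 identifies it as $\rho_{Q(s)}$.
This measure has no mass at the junctions $v=\pm\infty$, so $P_N\to\im[Q]/\pi$, and Eq.~\eqref{eq:count} gives $\dot A=\im[e^Q]/\pi$.
Every limit point thus solves Eq.~\eqref{eq:closed}.
That system is locally Lipschitz and has only one solution, which proves convergence. \done

\emph{Example. }
Take uncoupled neurons~\eqref{eq:micro} with $g=1$ and phase-independent noise, $\gamma^\I=\gamma^\II=\pi/2$.
The stationary states of Eq.~\eqref{eq:real} have $P=R+1/2$, and the relation between current and rate is explicit:
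\begin{equation}
I=\log\frac{\pi R}{\cos(\pi R)}+\pi R\tan(\pi R)\,,\qquad 0<R<\tfrac12\,.
\end{equation}
At such a state $F'(Q)=-\lambda+i\pi R$, with $\lambda=1+\pi R\tan(\pi R)$.
Linearizing Eqs.~\eqref{eq:macro} and~\eqref{eq:rate} gives the rate response to a weak current of frequency $\Omega$:
\begin{equation}
\frac{\delta R}{\delta I}=\frac{R\,(1+i\Omega)}{(\lambda+i\Omega)^2+\pi^2R^2}\,.
\end{equation}
At high frequency this behaves as $R/(i\Omega)$, which is the characteristic law of EIF neurons~\cite{fourcaud}.
The response of the QIF firing-rate equations decays as $\Omega^{-2}$.
The reduction thus retains the fast response that distinguishes exponential from quadratic spike initiation.

\emph{Discussion. }
For noisy neurons, the Lorentzian ansatz does not require a Riccati drift.
It requires drift and noise intensity to combine into one holomorphic field.
An additive current then leaves three geometries: the half-cylinder of phase oscillators, the half-plane of QIF neurons, and the strip, whose two edges are the two phases of the EIF neuron.

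The idea of completing a neuron with a second phase comes from Ref.~\cite{cestnik}.
Reference~\cite{berry} takes Riccati dynamics as given and characterizes the Lorentzian family, whereas Theorem~3 takes the family as given and characterizes the dynamics.
For drifts with higher harmonics and constant Cauchy noise, Ref.~\cite{toenjes} obtained finite-parameter stationary densities.

Several of our tools are classical.
Holomorphic self-maps are known to define Markov kernels on the boundary~\cite{sarason,letac}, and Markov processes built from Loewner chains arise in noncommutative probability~\cite{biane,franz}.
Theorem~2 is a form of this correspondence suited to population equations, and its uniqueness proof is a commutator estimate in the spirit of Ref.~\cite{diperna}.
The description of Cauchy noise by a normal derivative reflects Spitzer's construction of the Cauchy process from planar Brownian motion~\cite{spitzer}.
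If the exponential current is dropped and $\gamma^\I=\gamma^\II$, our voltage becomes the known Ornstein-Uhlenbeck-type process with hyperbolic secant law~\cite{jurek}.
Hyperbolic geometry was applied to oscillator ensembles in Ref.~\cite{chen}.

The results do not cover the conventional EIF neuron with a fixed reset and Gaussian noise.
Recovery from phase~$\II$ occurs at a random voltage, which can lie above threshold and trigger another spike.
On the ansatz, the standard deviation of the voltage is at most $\pi/2$ slope factors.
Every added conductance, including a gap junction, must bring the noise required by Eq.~\eqref{eq:match}, although this noise can be confined to phase~$\II$.
We have not obtained a closure for quenched Lorentzian currents: the usual contour argument needs arbitrarily large imaginary currents, and these drive $Q$ out of the strip.
Finally, Theorem~3 leaves open whether other families of distributions, or neurons with more state variables, give further exact descriptions of exponential spike initiation.

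\begin{thebibliography}{99}
\bibitem{mpr} E.~Montbri\'o, D.~Paz\'o, and A.~Roxin, Phys. Rev. X \textbf{5}, 021028 (2015).
\bibitem{oa} E.~Ott and T.~M. Antonsen, Chaos \textbf{18}, 037113 (2008).
\bibitem{toenjes} R.~T\"onjes and A.~Pikovsky, Phys. Rev. E \textbf{102}, 052315 (2020).
\bibitem{tanaka} T.~Tanaka, Phys. Rev. E \textbf{102}, 042220 (2020).
\bibitem{pcp} B.~Pietras, R.~Cestnik, and A.~Pikovsky, Phys. Rev. E \textbf{107}, 024315 (2023).
\bibitem{clusella} P.~Clusella and E.~Montbri\'o, Phys. Rev. E \textbf{109}, 014229 (2024).
\bibitem{marvel} S.~A. Marvel, R.~E. Mirollo, and S.~H. Strogatz, Chaos \textbf{19}, 043104 (2009).
\bibitem{berry} H.~Berry and L.~Trujillo, arXiv:2605.23669 (2026).
\bibitem{fourcaud} N.~Fourcaud-Trocm\'e, D.~Hansel, C.~van Vreeswijk, and N.~Brunel, J. Neurosci. \textbf{23}, 11628 (2003).
\bibitem{badel} L.~Badel, S.~Lefort, R.~Brette, C.~C.~H. Petersen, W.~Gerstner, and M.~J.~E. Richardson, J. Neurophysiol. \textbf{99}, 656 (2008).
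\bibitem{richardson} M.~J.~E. Richardson, Phys. Rev. E \textbf{76}, 021919 (2007).
\bibitem{schaffer} E.~S. Schaffer, S.~Ostojic, and L.~F. Abbott, PLoS Comput. Biol. \textbf{9}, e1003301 (2013).
\bibitem{augustin} M.~Augustin, J.~Ladenbauer, F.~Baumann, and K.~Obermayer, PLoS Comput. Biol. \textbf{13}, e1005545 (2017).
\bibitem{bossard} Y.~Bossard, L.~Bekri, and A.~Destexhe, arXiv:2608.00306 (2026).
\bibitem{cestnik} R.~Cestnik, Two-phase quadratic integrate-and-fire neurons: Exact low-dimensional description for ensembles of finite-voltage neurons, arXiv:2603.03870 (2026).
\bibitem{martens} E.~A. Martens and S.~Dharmavaram, arXiv:2607.12210 (2026).
\bibitem{tokunaga} K.~Tokunaga, arXiv:2610.28715 (2026).
\bibitem{berkson} E.~Berkson and H.~Porta, Michigan Math. J. \textbf{25}, 101 (1978).
\bibitem{sarason} D.~Sarason, Composition operators as integral operators, in \textit{Analysis and Partial Differential Equations}, edited by C.~Sadosky (Dekker, New York, 1990).
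\bibitem{letac} G.~Letac and D.~Malouche, Probab. Theory Relat. Fields \textbf{118}, 439 (2000).
\bibitem{biane} P.~Biane, Math. Z. \textbf{227}, 143 (1998).
\bibitem{franz} U.~Franz, T.~Hasebe, and S.~Schlei{\ss}inger, Monotone increment processes, classical Markov processes, and Loewner chains, arXiv:1811.02873.
\bibitem{diperna} R.~J. DiPerna and P.-L. Lions, Invent. Math. \textbf{98}, 511 (1989).
\bibitem{spitzer} F.~Spitzer, Trans. Am. Math. Soc. \textbf{87}, 187 (1958).
\bibitem{jurek} Z.~J. Jurek and M.~Yor, Probab. Math. Statist. \textbf{24}, 181 (2004).
\bibitem{chen} B.~Chen, J.~R. Engelbrecht, and R.~Mirollo, J. Phys. A \textbf{50}, 355101 (2017).
\end{thebibliography}

\end{document}
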